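# A Factor-Two Threshold for Designing Networks of Bounded Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of adding a cheapest set of links to an undirected network with unit lengths so that its diameter becomes at most a fixed number $d$. Dodis and Khanna showed that for $d\ge 3$ this problem inherits the hardness of Label Cover. If the output may have diameter $2d$, however, a single shallow tree comes within a factor $O(\log n)$ of the optimum. We ask where between $d$ and $2d$ the hardness disappears.

We show that it lasts until an additive constant below $2d$. Fix $d\ge 9$ and $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm achieves diameter $2d-9$ at a cost within $2^{\log^{1-\delta}n}$ of the optimum for diameter $d$. The same hardness holds for directed networks, and for unit costs with non-uniform lengths.

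We also show that in undirected networks with unit lengths, the exponent of the approximation ratio tends to zero as the allowed factor approaches two. For fixed $d$ and $1\le j\le d/2$, we achieve diameter $2d-j$ with cost ratio $O(n^{1/(k+1)}\log^3 n)$, where $k=\lfloor\log_2(d/j)\rfloor$.

## 1 Introduction

This paper concerns the following problem of Dodis and Khanna [10].

> PROBLEM: Mincost Diameter-$d$
>
> INSTANCE: An $n$-vertex graph $G=(V,E)$ with unit lengths, and a nonnegative cost for each missing edge.
>
> GOAL: Find a cheapest set $F$ of missing edges such that $G+F$ has diameter at most $d$.

In the related Distance-$d$ problem, all costs are one and the lengths may vary. We write $\mathrm{OPT}$ for the optimum. An algorithm achieves *diameter $d'$ with ratio $\rho$* if it outputs a set $F$ of cost at most $\rho\cdot\mathrm{OPT}$ such that $G+F$ has diameter at most $d'$. The benchmark is always the optimum for diameter $d$.

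For $d\ge3$, Dodis and Khanna rule out diameter $d$ with ratio $2^{\log^{1-\delta}n}$, unless NP has quasi-polynomial algorithms. Their instances depend on the exact distance bound: for $d=3$, buying one arbitrary label per vertex already gives diameter 4. At the other extreme, every feasible network contains a spanning tree of depth $d$, and for fixed $d$ this gives diameter $2d$ with ratio $O(\log n)$.

It is therefore natural to ask how much slack removes the Label Cover hardness. For example, can one achieve diameter $1.99d$ with a polylogarithmic ratio?

**Related Work:** Without slack, the $O(n\log d)$ ratio of [10] was improved to $\tilde O(n^{4/5+\epsilon})$ by Grigorescu, Kumar and Lin [12]. Chimani and Spoerhase [5] achieve diameter $(2+\epsilon)d$ with ratio $O(n^{1/2+\epsilon})$ for general lengths. The logarithmic ratio at diameter $2d$ follows from Kortsarz and Peleg [15]. For unit costs and lengths, Bilò, Gualà and Proietti [2] show that $\Omega(\log n)$-hardness survives a slack factor approaching $5/3$. We know of no earlier bound of Label Cover strength for Mincost Diameter-$d$ that survives a constant-factor slack.

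More is known when only a given list of pairs must be close. Hershkowitz, Huang, Jain and Korimilli [13] prove Label Cover hardness for that problem with slack below 3 in undirected graphs, and with any slack in directed graphs. Such reductions can introduce auxiliary vertices freely. In our problem every auxiliary vertex must itself be close to all other vertices. A similar obstacle arises in fine-grained lower bounds for estimating the diameter of a given graph, where Dalirrooyfard, Li and Vassilevska Williams [8] reached the factor $2-\epsilon$ for undirected graphs.

**Our Results:** Our main result, Theorem 4.1, assumes $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. For every fixed $d\ge9$, it rules out diameter $2d-9$ with ratio $2^{\log^{1-\delta}n}$. Thus 2 is the smallest slack factor that permits a polylogarithmic ratio for every fixed $d$.

The proof has two parts. Section 3 builds a Label Cover gadget in which a cheap solution leaves most demand pairs far apart. Section 4 connects many copies of the gadget so that all vertices, including the auxiliary ones, are served.

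Our second result, Theorem 5.1, is an algorithm for diameters below $2d$ in undirected graphs. It shows that the hardness at $2d-9$ cannot be raised there to $n^{c}$ with $c>0$ independent of $d$. We do not determine whether a polylogarithmic ratio is possible for the eight diameters $2d-8,\dots,2d-1$. Figure 1 collects the bounds.

| Diameter allowed | Ratio | Source |
|---|---|---|
| $2d$ | $O(\log n)$ is achievable | [15] |
| $2d-j$, for $1\le j\le d/2$ | $O(n^{1/(k+1)}\log^3n)$ is achievable, $k=\lfloor\log_2(d/j)\rfloor$ | Theorem 5.1 |
| $2d-9$, for $d\ge9$ | $2^{\log^{1-\delta}n}$ is not achievable | Theorem 4.1 |

*Figure 1: Mincost Diameter-$d$ in undirected graphs, for fixed $d$. The last row assumes $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

## 2 Preliminaries

Graphs are undirected unless stated otherwise, and $\log$ has base 2. Hidden constants may depend on all fixed parameters, including $d$.

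A *Label Cover instance* consists of a bipartite graph on $U\cup W$, a label set for each vertex, and a map $\pi_{uw}$ from the labels of $u$ to those of $w$ for each edge $uw$. Labels $a$ for $u$ and $b$ for $w$ *satisfy* the edge if $\pi_{uw}(a)=b$.

In the *$t$-fold game*, $t$ edges are drawn uniformly and independently. One player sees their ends in $U$, the other sees their ends in $W$, and each labels the vertices seen. The *value* is the best probability of satisfying all $t$ edges.

**Lemma 2.1** ([1, 11, 16]) *There is a polynomial-time reduction from 3SAT to Label Cover on regular bipartite graphs with label sets of constant size, with the following properties. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, for every $t\ge1$, the $t$-fold game has value at most $2^{-32t}$.*

This is a sufficiently large constant power of the regularized clause–variable game; see [9, Section 3].

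**Lemma 2.2** *Fix $D$. Given a graph with nonnegative edge costs and a root, a cheapest spanning tree of depth at most $D$ can be approximated within $O(\log n)$ in polynomial time.*

**Proof.** Kortsarz and Peleg [15] give an $O(\log n)$-approximation for the cheapest spanning tree whose diameter is at most a fixed bound. Attach a zero-cost path of length $D$ to the root, and use the bound $2D$. □

Giving the edges of $G$ cost zero and applying Lemma 2.2 with $D=d$ yields the first row of Figure 1.

## 3 A Gadget with No Short Detours

A *switch* consists of:

- a graph, whose edges we call *fixed*;
- a set of *optional* edges;
- a set $P$ of vertices, called *ports*;
- a list $\mathcal D$ of *demands* $e=(e^-,e^+)\in P\times P$, in which repeated pairs count as different demands.

A set $F$ of optional edges *serves $e$ within $L$* if $F$ and the fixed edges contain a path of length at most $L$ from $e^-$ to $e^+$.

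**Lemma 3.1** *Fix an integer $L\ge1$ and $\eta>0$. Given a 3SAT formula $\varphi$ of size $m$ and an integer $B\ge m$, a randomized algorithm constructs, in time $m^{O(\log B)}$, a switch with $|\mathcal D|=B|P|$ such that:*

*(a) If $\varphi$ is satisfiable, some set of $|P|$ optional edges serves every demand within 3.*

*(b) If $\varphi$ is unsatisfiable, then with probability $1-o(1)$, every set of at most $|\mathcal D|/\log^2m$ optional edges serves at most $\eta|\mathcal D|$ demands within $L$.*

The three-edge paths in (a) are those of [10], and the sampling of constraints follows Dinitz, Kortsarz and Raz [9]. Large girth of the constraint graph is not enough here, since a path can step to a neighbor and return with a different label. We therefore let each step change only a small part of a label. This idea appears in smooth Label Cover [14] and in the hardness of metric labeling [7].

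### 3.1 The Construction

Let $X=U\cup W$ be the vertex set given by Lemma 2.1. Put $M=2^{6L}$, and let $k$ be the least multiple of $4L$ with $2^k\ge2(4B)^{L+1}$. Thus $k=\Theta(\log B)$.

There are $kM$ *slots*, divided into $k$ blocks of $M$ slots each. The ports are the tuples $x\in X^{kM}$. A *label* of $x$ is a tuple $a$ in which each $a_j$ is a label of $x_j$. For each port $x$ and each of its labels $a$, create a vertex $(x,a)$ and an optional edge between $x$ and $(x,a)$.

Draw $N=B|P|$ demands independently, as follows. Choose $x\in P$ uniformly, and choose one uniform slot in each block. Obtain $y$ by replacing the entry of $x$ in each chosen slot by a uniform neighbor. The demand is $e=(x,y)$, and $S(e)$ is its set of chosen slots. By regularity, $(x,y)$ and $(y,x)$ have the same distribution.

The demand $e$ *creates* a fixed edge between $(x,a)$ and $(y,b)$ whenever

- $a_j=b_j$ for all $j\notin S(e)$, and
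- $a_j$ and $b_j$ satisfy the edge $x_jy_j$ for all $j\in S(e)$.

The switch has size $m^{O(k)}$. A satisfying labeling, applied slot by slot, selects one optional edge per port and proves (a).

### 3.2 The Analysis

Assume that $\varphi$ is unsatisfiable. We first analyze a single new demand.

**Claim 3.2** *Fix a list $K$ of possible demands in which each port occurs at most $4B$ times, and a set $F$ of at most $N$ optional edges. Draw one further demand $e=(x,y)$. In the switch whose fixed edges are created by $K$ and $e$, the probability that $F$ serves $e$ within $L$ is at most $6\cdot2^{-k}$.*

**Proof.** View $K$ as a multigraph on $P$. Call two ports *near* if their distance in $K$ is at most $L$. At most $2^k$ ports are near any given port, and at most $2^k$ demands of $K$ have an end near it.

Let $\Lambda(x)$ be the set of labels bought by $F$ at ports near $x$. The average size of $\Lambda(x)$ is at most $2^kB\le2^{2k}$. Consider three events.

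(i) One of $\Lambda(x),\Lambda(y)$ has more than $2^{3k}$ elements.

(ii) Some $e'\in K$ with an end near $x$ or $y$ has $|S(e')\cap S(e)|\ge k/(2L)$.

(iii) Event (i) fails, and some $a\in\Lambda(x)$ and $b\in\Lambda(y)$ satisfy $x_jy_j$ in at least $k/2$ slots $j\in S(e)$.

By Markov's inequality, (i) has probability at most $2\cdot2^{-k}$.

The set $S(e)$ is uniform given $x$, and also given $y$. Hence (ii) has probability at most
$$2\cdot2^k\cdot2^kM^{-k/(2L)}=2\cdot2^{-k}.$$

If (iii) occurs, then in some $k/4$ of the satisfied slots the entries $x_j$ lie on the same side of the bipartition. Fix their blocks and that side, in at most $2^{k+1}$ ways. Condition on $S(e)$, on these $k/4$ entries lying on that side, and on the entries of $x$ and $y$ in all other slots. The remaining pairs $x_jy_j$ are independent uniform edges. In the $k/4$-fold game on them, one player knows $x$ and the other knows $y$.

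Let the players answer according to uniform members of $\Lambda(x)$ and $\Lambda(y)$. If both lists have at most $2^{3k}$ elements and contain a satisfying pair, they win with probability at least $2^{-6k}$. By Lemma 2.1, event (iii) has probability at most
$$2^{k+1}\cdot2^{6k}\cdot2^{-8k}=2\cdot2^{-k}.$$

It remains to show that a path of length at most $L$ from $x$ to $y$ forces one of the three events. Suppose (ii) fails. Attribute each fixed edge of the path to a demand that creates it. The path starts at $x$, and each edge of $e$ leads to a label vertex of $x$ or of $y$. So every demand of $K$ used by the path has an end near $x$ or $y$. These demands together touch fewer than $k/2$ slots of $S(e)$. Let $J\subseteq S(e)$ be the set of untouched slots.

Along the path, the current port agrees on $J$ either with $x$ or with $y$. It changes between these two possibilities exactly at the edges of $e$. Hence the path has a subpath
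$$x',\ (x',a),\ \dots,\ (y',b),\ y'$$
with no port in its interior, where $x'$ agrees with $x$ on $J$ and $y'$ agrees with $y$ on $J$. Tracing back to the previous edge of $e$, or to the start of the path, shows that $x'$ is near $x$ and $y'$ is near $y$. Therefore $a\in\Lambda(x)$ and $b\in\Lambda(y)$.

Fix $j\in J$, and write the edge $x_jy_j$ as $uw$. At each label vertex of the subpath, read the label in slot $j$, and apply $\pi_{uw}$ to it if the entry in that slot is $u$. Neither an edge of $K$ nor an edge of $e$ changes the result. So $a_j$ and $b_j$ satisfy $x_jy_j$. Since $|J|\ge k/2$, event (i) or (iii) occurs. □

**Proof of Lemma 3.1(b).** By the Chernoff bound, each port occurs in at most $4B$ demands, except with probability $|P|e^{-2B/3}=o(1)$.

Suppose $F$ serves more than $\eta N$ demands within $L$. Choose a short path for each of them, and attribute its fixed edges to demands. Draw an arc from $e$ to each other served demand used by the path of $e$. All out-degrees are at most $L$, so the underlying graph is $(2L+1)$-colorable. There is thus a set $Z$ of at least $\eta N/(2L+1)$ demands, each served without using any other member of $Z$.

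Now fix $F$ and the index set $Z$ in advance, and expose the demands outside $Z$. If they obey the degree bound, Claim 3.2 applies independently to each member of $Z$. There are at most $2^N$ choices of $Z$. Since there are $m^{O(k)}$ optional edges, there are $2^{O(kN/\log m)}$ choices of $F$ with $|F|\le N/\log^2m$. The union bound gives
$$2^{N}\cdot2^{O(kN/\log m)}\cdot(6\cdot2^{-k})^{\eta N/(2L+1)}=o(1),$$
because $k\ge\log m$. □

## 4 Hardness of Mincost Diameter-$d$ and Distance-$d$ with Slack

**Theorem 4.1** *Fix $d\ge9$ and $\delta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm achieves diameter $2d-9$ with ratio $2^{\log^{1-\delta}n}$ for any of the following problems:*

*(a) Mincost Diameter-$d$ in undirected graphs, even with only two different costs.*

*(b) Mincost Diameter-$d$ in directed graphs.*

*(c) Distance-$d$ in undirected graphs, even with all lengths in $\{1,2d\}$.*

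Put $r=\lfloor(d-3)/2\rfloor$, so that $2r+3\le d$ and $4r\ge2d-8$. If $\varphi$ is satisfiable, a few edges will bring the diameter to at most $2r+3$. Otherwise, every cheap solution will leave two vertices at distance at least $4r$.

Each pair of vertices will be connected either through a central hub or through a copy of a switch. A vertex reaches these by private paths, called *arms*. The interior vertices of an arm need arms of their own, and a decreasing *height* makes this recursion stop.

The arms must not give a cheap solution a way around the switches. To prevent this, each vertex carries a short list of *patterns*, which describe the terminals it might be close to. These patterns restrict the ports to which its arms may lead.

### 4.1 The Construction

**Coordinates.** There are $2r$ *levels*, numbered from 1, with $8r+1$ *coordinates* in each. Let $I$ be the set of coordinates and let $R=|I|$. Each $i\in I$ has a switch $\Gamma_i$, specified below, with ports $P_i$ and demands $\mathcal D_i$.

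An *address* is an element of $\Omega=\prod_{i\in I}\mathcal D_i$. A *pattern* is the restriction of an address to a subset of $I$. Two patterns *agree* if they are equal wherever both are defined. We write $\beta_{-i}$ for the address $\beta$ with coordinate $i$ removed, and $\beta_{<\sigma}$ for its restriction to the levels below $\sigma$.

Let $i$ have level $\sigma$. A *tag* for $i$ consists of:

- a sign $\theta\in\{\pm1\}$;
- an integer $\tau$ with $\sigma\le\tau\le2r$ and $\sigma+\tau>2r$;
- if $\sigma>r$, a second sign $\theta'$ and a pattern $c$ defined on exactly the levels below $\sigma$.

The number $A_i\ge1$ of tags depends only on the switches of lower levels. We can therefore build the switches level by level. For a parameter $B\ge m$ chosen later, obtain $\Gamma_i$ from Lemma 3.1 with $L=2r$, with $\eta=1/(4R)$, and with $A_iB$ in place of $B$. Thus
$$|\mathcal D_i|=A_iB\,|P_i|.\tag{1}$$

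**Stations.** For each coordinate $i$, each pattern $\gamma$ with domain $I\setminus\{i\}$, and each tag for $i$, take a separate copy of $\Gamma_i$. We call it a *station*. Its parameters determine the numbers
$$\ell=\min(\sigma,r),\qquad s_-=\sigma-\ell,\qquad s_+=\tau+\ell-2r.$$
They satisfy
$$0\le s_-\le s_+\le\ell\le r\qquad\text{and}\qquad s_+\ge1.\tag{2}$$

**Roots.** Every vertex $p$ will have a height $h(p)\in\{0,\dots,2r\}$ and a set of patterns. A vertex is *high* if $h(p)>r$. Each high vertex also has a *leader* in $\Omega\times\{\pm1\}$. We start with three kinds of vertices, called *roots*.

- The *hub* has height 0 and no patterns.
- For each $(\beta,\theta)\in\Omega\times\{\pm1\}$ there is a *terminal* with height $2r$, the single pattern $\beta$, and leader $(\beta,\theta)$.
- Each vertex of a station has height $s_+$ and the pattern $\gamma$. If $\sigma>r$, it also has the pattern $c$.

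**Arms.** An arm is a path from a vertex $p$ to a root, whose interior vertices are new. Every vertex $p$ other than the hub, including every new vertex, starts the following arms.

1. A *hub arm* of length $h(p)$ leads to the hub.

2. A *tail arm* of length $\ell$ leads to each port $v$ of each station with $\sigma=h(p)$, provided that both of these conditions hold:
   - **(T1)** If $p$ is high, with leader $(\beta',\theta'')$, then $c=\beta'_{<\sigma}$ and $\theta'=\theta''$.
   - **(T2)** Every pattern $f$ of $p$ that agrees with $\gamma$ is defined at $i$ and has $f_i^-=v$.

3. If $p$ is high, with leader $(\beta,\theta)$, a *head arm* of length $2r-\ell$ leads to the port $\beta_i^+$ of each station that has $\gamma=\beta_{-i}$, first sign $\theta$, and $\tau=h(p)$.

Consider an arm $p=p_0,p_1,\dots,p_\lambda=v$. For $0<t<\lambda$, set
$$h(p_t)=\max\{h(p)-t,\ h(v)-(\lambda-t)\}.\tag{3}$$
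The vertex $p_t$ inherits all patterns of $p$. If $v$ lies in a station, $p_t$ also receives that station's pattern $\gamma$. It receives the station's pattern $c$ as well when $\sigma>r$ and $h(p_t)<\sigma$.

Since $h(v)\le r$, the vertex $p_t$ can be high only if $p$ is high and $h(p_t)=h(p)-t$. In that case it inherits the leader of $p$.

By (2), every arm has $\lambda\le h(p)$ and $h(v)\le h(p)$. Hence $1\le h(p_t)<h(p)$, and the recursion ends after fewer than $2r$ generations.

The graph $G$ consists of all arms and all fixed edges of the stations. We discard loops and duplicate edges. An optional edge that coincides with an arm of length one is simply present in $G$. Every other optional edge costs 1, and all remaining missing edges cost $|\Omega|$.

**Lemma 4.2** *Every vertex $p$ has at most $4r$ patterns. Each of them is defined on all but at most one of the coordinates of levels $1,\dots,h(p)$.*

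**Proof.** A root has at most two patterns, and each generation adds at most two. Addresses and the patterns $\gamma$ miss at most one coordinate. A pattern $c$ defined on the levels below $\sigma$ is given only to vertices of height less than $\sigma$. Inheritance only lowers the height. □

### 4.2 The Satisfiable Case

**Lemma 4.3** *If $\varphi$ is satisfiable, a set of cost at most $R|\Omega|/B$ brings the diameter to at most $2r+3$.*

**Proof.** In each station, buy the edges given by Lemma 3.1(a). Coordinate $i$ has $A_i|\Omega|/|\mathcal D_i|$ stations. By (1), they cost at most $|\Omega|/B$ together.

Take vertices $p,q$ with $\sigma=h(p)\le\tau=h(q)$. If $\sigma+\tau\le2r$, their hub arms connect them. Otherwise $\sigma\ge1$ and $q$ is high. Let $(\beta,\theta)$ be the leader of $q$.

We select a coordinate by a pigeonhole argument in the spirit of Bondy's theorem [3]. Say that a pattern $f$ of $p$ *excludes* a coordinate $i$ of level $\sigma$ if either $f$ is undefined at $i$, or $i$ is the only coordinate in the domain of $f$ at which $f$ differs from $\beta$. By Lemma 4.2, at most $8r$ coordinates are excluded. Choose a coordinate $i$ of level $\sigma$ that is not excluded. Then every pattern $f$ of $p$ that agrees with $\beta_{-i}$ is defined at $i$ and has $f_i=\beta_i$.

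Take the station with coordinate $i$, pattern $\gamma=\beta_{-i}$ and tag entries $\theta,\tau$. If $p$ is high, choose $c$ and $\theta'$ according to (T1). Condition (T2) holds for $v=\beta_i^-$, so $p$ has a tail arm to this port. The vertex $q$ has a head arm to the port $\beta_i^+$ of the same station. The distance between $p$ and $q$ is therefore at most $\ell+3+(2r-\ell)$. □

### 4.3 The Unsatisfiable Case

Suppose $\varphi$ is unsatisfiable. With probability $1-o(1)$, all $R$ switches satisfy Lemma 3.1(b), and we assume that they do. Let $F$ be a set of missing edges of cost at most $|\Omega|/(4R\log^2m)$. It contains only optional edges.

**Lemma 4.4** *There is an address $\alpha$ with the following property. For every $i$, in every station with coordinate $i$ and $\gamma=\alpha_{-i}$, the edges of $F$ in that station do not serve $\alpha_i$ within $2r$.*

**Proof.** For each $i$ and $\gamma$, identify the $A_i$ corresponding stations with $\Gamma_i$. Let $F_{i,\gamma}$ be the union of the sets bought in them. Then $\sum_\gamma|F_{i,\gamma}|\le|F|$.

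Choose $\alpha$ uniformly. The expected size of $F_{i,\alpha_{-i}}$ is at most
$$\frac{|F|\,|\mathcal D_i|}{|\Omega|}\le\frac{|\mathcal D_i|}{4R\log^2m}.$$
So this size exceeds $|\mathcal D_i|/\log^2m$ with probability at most $1/(4R)$. When it does not, the set serves the independent uniform demand $\alpha_i$ within $2r$ with probability at most $1/(4R)$. Summed over all $i$, the failure probability is at most $1/2$. □

Fix such an address $\alpha$.

**Lemma 4.5** *The terminals $(\alpha,-1)$ and $(\alpha,+1)$ are at distance at least $4r$ in $G+F$.*

**Proof.** We construct a potential $\psi$ that changes by at most one along each edge of $G+F$. It will have the following properties at every vertex $p$.

- **(A)** $|\psi(p)|\le h(p)$.
- **(B)** If $\psi(p)\ne0$, then $\alpha$ extends some pattern of $p$.
- **(C)** If $p$ is high with leader $(\alpha,\theta)$, then $\psi(p)=\theta h(p)$.
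- **(D)** If $p$ is high and its leader has an address other than $\alpha$, then $|\psi(p)|\le2r-h(p)$.

By (C), the two terminals have potentials $-2r$ and $2r$, which proves the lemma.

*Step 1: the roots.* Give the terminal $(\alpha,\theta)$ potential $2r\theta$. Give all other terminals and the hub potential zero.

For a station, put $a=\theta's_-$ if $\sigma>r$ and $\alpha$ extends $c$. Otherwise put $a=0$. If $\gamma\ne\alpha_{-i}$, let $\psi=a$ throughout the station.

If $\gamma=\alpha_{-i}$, put $b=\theta s_+$. Let $\Delta(v)$ be the distance from $\alpha_i^-$ to $v$, using only the station's fixed edges and its edges in $F$. Define
$$\psi(v)=a+\operatorname{sign}(b-a)\cdot\min\{\Delta(v),\,|b-a|\}.$$
Since $|b-a|\le2r$, Lemma 4.4 gives
$$\psi(\alpha_i^-)=a,\qquad\psi(\alpha_i^+)=\theta s_+.\tag{4}$$

In both cases $|\psi|\le s_+$ on the station, and $\psi$ changes by at most one along its fixed and bought edges. Properties (A)–(D) hold at all roots.

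We now treat the arms in the order of their creation. Consider an arm of length $\lambda$ from $p$ to $v$, where (A)–(D) hold at $p$.

*Step 2: the ends satisfy $|\psi(p)-\psi(v)|\le\lambda$.* For a hub arm this is (A).

For a head arm, $\lambda=2r-\ell=\tau-s_+$. If the leader of $p$ is $(\alpha,\theta)$, then (C) and (4) give $\psi(p)=\theta\tau$ and $\psi(v)=\theta s_+$, as needed. Otherwise (D) gives
$$|\psi(p)|+|\psi(v)|\le2r-\tau+s_+=\ell\le\lambda.$$

For a tail arm, $\lambda=\ell$. We first show that $|\psi(p)-a|\le\ell$, where $a$ is the number defined for the station of $v$.

- If $p$ is not high, then $a=0$ and $|\psi(p)|\le\sigma=\ell$.
- If the leader of $p$ has address $\alpha$, then (T1) and (C) give $a=\theta'(\sigma-r)$ and $\psi(p)=\theta'\sigma$. These differ by $r=\ell$.
- If the leader has another address, then $|\psi(p)|+|a|\le(2r-\sigma)+(\sigma-r)=\ell$.

This settles the case $\psi(v)=a$. If $\psi(v)\ne a$, then $\gamma=\alpha_{-i}$ and $v\ne\alpha_i^-$. A pattern of $p$ extended by $\alpha$ would agree with $\gamma$, and (T2) would then force $v=\alpha_i^-$. So $p$ has no such pattern, and (B) gives $\psi(p)=0$. The claim follows from $|\psi(v)|\le s_+\le\ell$.

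*Step 3: the interior of the arm.* Let $\psi(p_t)$ be the point closest to zero in the interval
$$[\psi(p)-t,\ \psi(p)+t]\ \cap\ [\psi(v)-(\lambda-t),\ \psi(v)+(\lambda-t)].$$
By Step 2 this interval is nonempty, and at $t=0$ and $t=\lambda$ it gives the values already assigned. Its endpoints move by at most one when $t$ increases by one, so $\psi(p_t)$ does too. Moreover,
$$|\psi(p_t)|\le\max\{0,\ |\psi(p)|-t,\ |\psi(v)|-(\lambda-t)\}.\tag{5}$$

It remains to check (A)–(D) at an interior vertex $p_t$.

Property (A) follows from (3) and (5).

For (B), suppose $\psi(p_t)\ne0$. If $\psi(p)\ne0$, then $p_t$ inherits a pattern that $\alpha$ extends. Otherwise (5) gives $|\psi(v)|>\lambda-t$, so $v$ lies in a station. If $\gamma=\alpha_{-i}$, we are done, since $p_t$ has the pattern $\gamma$.

In the remaining case $\psi(v)=a\ne0$. Then $\sigma>r$, the address $\alpha$ extends $c$, and $\lambda-t<s_-$. We must show that $p_t$ received $c$, that is, that $h(p_t)<\sigma$. On a tail arm, $h(p_t)<h(p)=\sigma$. On a head arm,
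$$h(p_t)=s_++(\lambda-t)<s_++s_-=\sigma+\tau-2r\le\sigma.$$

For (C) and (D), suppose $p_t$ is high. Then $p$ is high with the same leader, and $h(p_t)=h(p)-t$. If the leader is $(\alpha,\theta)$, then $\theta\psi(p_t)\ge h(p)-t$, and (A) forces equality.

If the leader has another address, we bound the terms in (5). First, $|\psi(p)|-t\le2r-h(p_t)$ by (D) at $p$. Second, every arm started by a high vertex has length at least $r$, so
$$|\psi(v)|-(\lambda-t)\le r-\lambda+t\le t\le2r-h(p_t).$$
This proves (D). □

### 4.4 Proof of Theorem 4.1

Fix an integer $C>2r/\delta$ and set $B=2^{\lceil\log^Cm\rceil}$.

For a coordinate $i$ of level $\sigma$, the number $A_i$ is at most $4r$ times the product of $|\mathcal D_j|$ over the coordinates $j$ of lower levels. By Lemma 3.1 and induction on $\sigma$, the logarithm of the size of $\Gamma_i$ is $O(\log^{C+\sigma}m)$. The number $n_0$ of roots therefore satisfies $\log n_0=O(\log^{C+2r}m)$.

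Each vertex starts at most $2n_0$ arms, each of length at most $2r$, and there are fewer than $2r$ generations. Hence
$$\log n=O(\log^{C+2r}m),$$
and the construction takes quasi-polynomial time.

If $\varphi$ is satisfiable, Lemma 4.3 gives $\mathrm{OPT}\le R|\Omega|/B$. If it is not, then by Lemma 4.5, with probability $1-o(1)$, every solution of diameter at most $2d-9<4r$ costs more than $|\Omega|/(4R\log^2m)$. The ratio of these two bounds is $B/(4R^2\log^2m)$. Since $(C+2r)(1-\delta)<C$, this exceeds $2^{\log^{1-\delta}n}$ for large $m$. An algorithm as in the theorem would thus decide 3SAT in randomized quasi-polynomial time. This proves (a).

For (b), replace each present or missing edge by two opposite arcs. The cost in the satisfiable case at most doubles. Conversely, forgetting directions turns a directed solution into an undirected one with no larger cost or diameter. The ratio loses only a factor of two.

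For (c), give every missing edge cost one. Give the present and optional edges length one, and all other missing edges length $2d$. An edge of length $2d$ lies on no path of length at most $2d-9$, so the analysis is unchanged. □

**Remark 4.6** For odd $d$ we have $4r=2d-6$. The same proof then rules out diameter $2d-7$.

## 5 Approximating Mincost Diameter-$d$ below Diameter $2d$

**Theorem 5.1** *Fix integers $d$ and $j$ with $1\le j\le d/2$, and let $k=\lfloor\log(d/j)\rfloor$. For Mincost Diameter-$d$ in undirected graphs, a polynomial-time algorithm achieves diameter $2d-j$ with ratio $O(n^{1/(k+1)}\log^3n)$.*

A set $S$ *dominates at radius $\rho$* if every vertex is within distance $\rho$ of $S$. We buy shallow trees rooted at the members of a small dominating set, as is done for diameter spanners by Choudhary and Gold [6]. The existence of the set follows from the ball-growing argument of Cairo, Grossi and Rizzi [4], which we include in the form we need. Put $g=n^{1/(k+1)}(1+\ln n)$.

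**Lemma 5.2** *Every $n$-vertex graph of diameter at most $d$ has a set of at most $g$ vertices that dominates at radius $d-j$.*

**Proof.** Let $\rho_i=(2^i-1)j$. Then $\rho_{i+1}=2\rho_i+j$ and $\rho_k\le d-j$. Starting with $S_0=V$, we try to construct sets $S_i$ of size at most $n^{1-i/(k+1)}$ that dominate at radius $\rho_i$. If we reach $S_k$, we are done. Suppose we have $S_i$ with $i<k$.

If every ball of radius $\rho_{i+1}$ contains more than $g$ members of $S_i$, the greedy algorithm hits all these balls with at most $|S_i|(1+\ln n)/g$ vertices. Let these vertices form $S_{i+1}$.

Otherwise, the ball of radius $\rho_{i+1}$ around some vertex $w$ meets $S_i$ in a set $T$ of size at most $g$. We claim that $T$ dominates at radius $d-j$. Consider a vertex $v$.

If $v$ is within $\rho_i+j$ of $w$, then its nearest member of $S_i$ lies in $T$ and is within $\rho_i\le d-j$ of $v$. If not, take the vertex at distance $\rho_i+j$ from $w$ on a shortest path to $v$. Its nearest member of $S_i$ lies in $T$, and is within $(d-\rho_i-j)+\rho_i=d-j$ of $v$. □

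**Proof of Theorem 5.1.** Work in the complete graph on $V$, with cost zero on the edges of $G$. If the zero-cost edges already give diameter at most $d$, output them. Otherwise, try as $Y$ each power of two between the least positive cost and twice the total cost, and keep the cheapest result of the following steps.

1. Add a vertex $o$, joined to every vertex by an edge of cost $Y$. Use Lemma 2.2 to find a spanning tree of depth at most $d-j+1$ rooted at $o$. Let $S$ be the set of children of $o$. Delete $o$ and buy the remaining forest.
2. For each $s\in S$, use Lemma 2.2 to buy a spanning tree on $V$ of depth at most $d$ rooted at $s$.

Every vertex is within $d-j$ of some $s\in S$, and $s$ is within $d$ of every vertex. So every trial gives diameter at most $2d-j$.

Consider the trial with $\mathrm{OPT}\le Y\le2\,\mathrm{OPT}$. Apply Lemma 5.2 to an optimal network, and take a breadth-first forest from the resulting set. This shows that Step 1 has a solution of cost at most $(g+1)Y$. The tree we find therefore costs $O(g\log n)\cdot Y$, and $|S|=O(g\log n)$.

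Each tree in Step 2 costs $O(\log n)\cdot\mathrm{OPT}$, since an optimal network contains a spanning tree of depth at most $d$ from every root. The total cost is $O(g\log^2n)\cdot\mathrm{OPT}$. □
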